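# Unsplittable Polymatroid-Based Packing of Branchings with Marginal Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuoka and Szigeti (2017) solved the splittable version of polymatroid-based packing of branchings by means of a cut condition. They also showed that the unsplittable version, with one branching per root, is strongly NP-complete. This paper studies what the cut condition still guarantees when each root has a single branching.

If a branching occupies the full demand of its root on every arc, it guarantees very little. For coverage polymatroids on acyclic graphs, some vertex may be left with an arbitrarily small fraction of the total rank, even if all capacities are multiplied by a given constant. The main theorem shows that this loss disappears if an arc is charged only the rank that a root adds to what the head of the arc already holds. With these *marginal widths*, for every directed graph and every real-valued polymatroid, all vertices can simultaneously collect the rank given by the minimum cut bound. No capacity is exceeded by more than the largest rank of a single root. As an application, we characterize the polymatroids and demands for which full widths admit a bounded additive error on all direct sums of copies, and we obtain the optimal error for this class. These are existence results: the resulting algorithm is exponential in the number of vertices.

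## 1 Introduction

Throughout the paper, $D=(V,A)$ is a finite directed graph that may have parallel arcs, and $\Delta^-(X)$ is the set of arcs entering $X\subseteq V$. A one-element set is identified with its element, and $x(Q):=\sum_{q\in Q}x(q)$ for a vector $x$. For $R\subseteq V$, an *$R$-branching* is an acyclic subgraph containing $R$ in which the vertices of $R$ have in-degree 0 and the other vertices have in-degree 1. It is *spanning* if it contains all of $V$.

**Theorem 1** (Edmonds [4]). *For $R_1,\dots,R_k\subseteq V$, there are arc-disjoint spanning $R_i$-branchings if and only if every nonempty $X\subseteq V$ is entered by at least $|\{i\mid R_i\cap X=\emptyset\}|$ arcs.*

Durand de Gevigney, Nguyen and Szigeti [3] extended this theorem by placing a matroid on the roots. Matsuoka and Szigeti [10] replaced the matroid by a polymatroid.

**Definition 1.** *A* polymatroid *$\mathcal P=(\mathsf S,r)$ consists of a finite set $\mathsf S$ and a monotone submodular function $r:2^{\mathsf S}\to\mathbb R_{\ge0}$ with $r(\emptyset)=0$. It is* integral *if $r$ is. We put*
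$$r(\mathsf s\mid \mathsf K):=r(\mathsf K\cup \mathsf s)-r(\mathsf K),\qquad r_{\max}:=\max_{\mathsf s\in \mathsf S}r(\mathsf s),$$
$$\mathrm B(r):=\{x\in\mathbb R^{\mathsf S}_{\ge0}\mid x(\mathsf S)=r(\mathsf S),\ x(\mathsf S')\le r(\mathsf S')\text{ for all }\mathsf S'\subseteq \mathsf S\}.$$

We call the elements of $\mathsf S$ *roots*. The value $r(\mathsf s\mid\mathsf K)$ does not increase when $\mathsf K$ grows. We use two standard facts (see Chapter 44 of [13]).

First, an ordering $\mathsf s_1,\mathsf s_2,\dots$ of $\mathsf S$ defines the *greedy vector* $x(\mathsf s_i):=r(\mathsf s_i\mid\{\mathsf s_1,\dots,\mathsf s_{i-1}\})$. The greedy vectors are exactly the vertices of $\mathrm B(r)$.

Second, for $d:\mathsf S\to\mathbb Z_{>0}$, the function
$$\hat r(\mathsf S'):=\min_{\mathsf S''\subseteq \mathsf S'}\{r(\mathsf S'')+d(\mathsf S'\setminus \mathsf S'')\}$$
defines a polymatroid. If $\hat r(\mathsf S)=r(\mathsf S)$, then $\mathrm B(\hat r)=\{x\in \mathrm B(r)\mid x\le d\}$.

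An *instance* $(D,c,\mathcal P,d,\pi)$ consists of $D$, capacities $c:A\to\mathbb Z_{\ge0}$, an integral polymatroid $\mathcal P$, demands $d:\mathsf S\to\mathbb Z_{>0}$, and a nonempty set $\pi(\mathsf s)\subseteq V$ for each root $\mathsf s$. Let $d_{\max}$ be the largest demand, and let $\pi^\dagger(X):=\{\mathsf s\in\mathsf S\mid\pi(\mathsf s)\cap X\ne\emptyset\}$.

**Problem 1** (Splittable Version [10]). *Given an instance, choose $d(\mathsf s)$ not necessarily distinct $\pi(\mathsf s)$-branchings for each root $\mathsf s$ so that*

- *(s1) each arc $a$ lies in at most $c(a)$ of them, and*
- *(s2) for each $v\in V$, the vector whose $\mathsf s$-coordinate counts the branchings of $\mathsf s$ containing $v$ belongs to $\mathrm B(r)$.*

**Theorem 2** (Matsuoka–Szigeti [10, Theorem 10]). *Problem 1 is solvable if and only if*
$$d(\mathsf S')\le r(\mathsf S')\quad\text{for all }v\in V,\ \mathsf S'\subseteq\pi^\dagger(v),\tag{1}$$
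$$c(\Delta^-(X))+\hat r(\pi^\dagger(X))\ge r(\mathsf S)\quad\text{for all nonempty }X\subseteq V.\tag{2}$$

If all branchings of a root are required to coincide, the problem becomes strongly NP-complete [10]. Unsplittable flows are NP-hard as well, but for them the cut condition remains sufficient up to a small error.

**Theorem 3** (Dinitz–Garg–Goemans [2]). *Suppose that a flow within capacities $c$ sends $d_i>0$ units from a source $z$ to a terminal $t_i$ for $i=1,\dots,k$. Then each $d_i$ can be sent along a single $z$–$t_i$ path so that every arc $a$ carries at most $c(a)+\max_i d_i$. Such paths can be found in polynomial time.*

Morell and Skutella [11] gave a short proof of the existence part. See Kumar and Swamy [9] for the current state of the versions with costs and lower bounds.

We ask whether polymatroid-based packing has a theorem of this kind. The answer depends on the width that a branching occupies on an arc.

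- With the full width $d(\mathsf s)$, as in [10], the answer is negative. Multiplying the capacities by a constant does not even secure a constant fraction of the rank (Theorem 4).
- With marginal widths, the answer is positive for every real-valued polymatroid, with additive error $r_{\max}$ (Theorem 5). This is the main result. It contains Theorem 1 and the existence part of Theorem 3.
- If $\hat r$ is a weighted sum of matroids, then full widths work with additive error $d_{\max}-1$. For all other polymatroids and demands admitting a solvable instance, the error is unbounded on direct sums of copies (Theorems 6 and 7).

Marginal widths have a counterpart in information theory. When $r$ is the joint entropy of correlated sources, the greedy vectors are the corner points of the Slepian–Wolf region [14]. Cut conditions for sending such sources are known for one sink [1] and, with network coding, for several sinks in acyclic networks [5]; see also [12]. Those results allow a source to be spread over many routes, whereas Theorem 5 confines it to one branching.

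The proof of Theorem 5 takes two ideas from [11]: rerouting only along arcs that are not yet full, and choosing an extremal solution among those reachable in this way. We combine them with an order on the transmissions and an induction on vertex sets. The proof does not give a polynomial time algorithm.

Section 2 defines the two versions. Section 3 contains the negative result, Section 4 the main theorem, and Section 5 the characterization. Section 6 lists open questions.

## 2 Problem setting

The first version is the unsplittable version of [10], stated here for branchings.

**Problem 2** (Full-Width Version). *Given an instance, choose one $\pi(\mathsf s)$-branching $B^{\mathsf s}$ for each root $\mathsf s$ so that*

- *(f1) $\sum\{d(\mathsf s)\mid a\in A(B^{\mathsf s})\}\le c(a)$ for each $a\in A$, and*
- *(f2) $\boldsymbol t^v\in \mathrm B(r)$ for each $v\in V$, where $\boldsymbol t^v(\mathsf s)$ is $d(\mathsf s)$ if $v\in V(B^{\mathsf s})$ and 0 otherwise.*

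In the second version the branchings are built arc by arc. Here $c:A\to\mathbb R_{\ge0}$ and $r$ are real-valued, the sets $\pi(\mathsf s)\subseteq V$ are arbitrary, and there are no demands.

**Definition 2.** *Initially each vertex $v$* holds *the roots in $\pi^\dagger(v)$. A* transmission *$(\mathsf s,uv)\in\mathsf S\times A$ can be executed when $u$ holds $\mathsf s$ and $v$ does not. Afterwards both hold $\mathsf s$. A* schedule *is a sequence of transmissions that can be executed in the given order.*

For a schedule $\sigma$, let $H^\tau_\sigma(v)$ be the set held by $v$ just before the transmission $\tau$, and let $H_\sigma(v)$ be the set held at the end. For $X\subseteq V$, the unions of these sets over $v\in X$ are denoted by $H^\tau_\sigma(X)$ and $H_\sigma(X)$.

**Definition 3.** *The* width *of $\tau=(\mathsf s,uv)$ in $\sigma$ is $r(\mathsf s\mid H^\tau_\sigma(v))$. The* load *$y_\sigma(a)$ is the total width of the transmissions on the arc $a$.*

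The arcs that transmit a root $\mathsf s$ form a single $\pi(\mathsf s)$-branching.

**Problem 3** (Marginal-Width Version). *Given $(D,c,\mathcal P,\pi)$, find a schedule $\sigma$ with $y_\sigma\le c$ that maximizes $\min_{v\in V}r(H_\sigma(v))$.*

As an example, let each root be a subset of a finite set, and let $r(\mathsf S')$ be the size of the union of the members of $\mathsf S'$. This is a *coverage polymatroid*. One may think of files with common parts. In Problem 2 an arc carries a whole file. In Problem 3 it carries the part of the file that the receiver lacks. In both problems a vertex obtains each file from one neighbor.

If $r(\mathsf S')=d(\mathsf S')$ for all $\mathsf S'\subseteq\mathsf S$, the two kinds of width agree. The reduction in Section 3 of [10] uses only such polymatroids, so Problem 3 is strongly NP-hard as well.

## 3 Full-width version: coverage polymatroids

In this section we show that Problem 2 can be very far from solvable when Problem 1 is solvable.

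**Theorem 4.** *Let $k$ and $L$ be positive integers and let $\varepsilon>0$. There is an instance with an acyclic graph, a coverage polymatroid and one-element sets $\pi(\mathsf s)$ such that the following hold.*

*(a) All capacities, demands and ranks of single roots have the same value $\omega$, and $r(\mathsf S)=k\omega$.*

*(b) Problem 1 is solvable.*

*(c) If branchings $B^{\mathsf s}$ satisfy (f1) for the capacities $Lc$, then $r(\{\mathsf s\mid v\in V(B^{\mathsf s})\})\le(L+\varepsilon)\omega$ for some vertex $v$.*

Thus some vertex receives hardly more than a single arc can carry.

*Proof.* Let $\Omega$ be a nonempty finite set whose size is divisible by $k$. A *network over $\Omega$* is an acyclic graph with all in-degrees equal to 0 or $k$, in which each vertex of in-degree 0 is equipped with a partition of $\Omega$ into $k$ blocks of equal size. Each block is a root placed at that vertex, and blocks at different vertices count as different roots. Let $U(\mathsf S')$ be the union of the blocks in $\mathsf S'$, and let $r(\mathsf S'):=|U(\mathsf S')|$. All capacities and demands are $\omega:=|\Omega|/k$. Then (a) holds and $\hat r=r$.

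Every network satisfies (b). Indeed, (1) holds because the blocks at a vertex are disjoint. A nonempty set $X$ contains a vertex with no in-neighbor in $X$. Either this vertex carries a partition of $\Omega$, or its $k$ entering arcs all enter $X$. Hence (2) holds.

An *$L$-packing* is a family of branchings $B^{\mathsf s}$ that uses each arc at most $L$ times. For such a family put $H(v):=\{\mathsf s\mid v\in V(B^{\mathsf s})\}$. A network is *$\theta$-poor* if every $L$-packing has a vertex $v$ with $r(H(v))\le\theta|\Omega|$. Let
$$\alpha:=\frac{L+\varepsilon}{k},\qquad \delta:=\frac12\left(\frac{\varepsilon}{L+\varepsilon}\right)^k .$$

**Claim 1.** *If there is a $\theta$-poor network, then there is a $\max\{\alpha,(1-\delta)\theta\}$-poor network.*

*Proof.* Let $D_0$ be a $\theta$-poor network over $\Omega_0$, with vertex set $V_0$ and root set $\mathsf S_0$. Put $q:=|V_0|\,2^{|\mathsf S_0|}$ and choose an integer $M>q^{2k}/\delta^2$. Let $|\Omega|=M|\Omega_0|$, and let $F$ be the set of maps $\varphi:\Omega\to\Omega_0$ that take every value exactly $M$ times.

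For each $\varphi\in F$, take a copy $D_\varphi$ of $D_0$ and replace its blocks by their preimages under $\varphi$. For each $v\in V_0$ and each $(\varphi_1,\dots,\varphi_k)\in F^k$, add a new vertex whose $i$-th entering arc comes from the copy of $v$ in $D_{\varphi_i}$. This gives a network over $\Omega$.

Fix an $L$-packing in this network. No arc enters $D_\varphi$, so the packing induces on $D_\varphi$ an $L$-packing of $D_0$. Hence we can assign to $\varphi$ a *type* $(v,\mathsf K)$, where $v\in V_0$, the set $\mathsf K\subseteq\mathsf S_0$ is $H(v)$ in the induced packing, and $|U(\mathsf K)|\le\theta|\Omega_0|$. If some assigned type has $|U(\mathsf K)|\le\alpha|\Omega_0|$, then the corresponding copy of $v$ has rank at most $\alpha|\Omega|$, as required. So suppose that none has.

There are at most $q$ types, so some type $(v,\mathsf K)$ is assigned to at least a $1/q$ fraction of $F$. Partition $F$ according to the set $\varphi^{-1}(U(\mathsf K))$. In some class
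$$F_Y:=\{\varphi\in F\mid\varphi^{-1}(U(\mathsf K))=Y\},$$
at least a $1/q$ fraction of the maps have type $(v,\mathsf K)$. Note that $M\le|Y|\le\theta|\Omega|$.

Choose $\varphi_1,\dots,\varphi_k$ independently and uniformly from $F_Y$. Fix sets $\mathsf K_1,\dots,\mathsf K_k\subseteq\mathsf K$ of size at most $L$. Let $Z$ be the number of points of $Y$ lying in none of the sets $Y_i:=\varphi_i^{-1}(U(\mathsf K_i))$.

The class $F_Y$ is invariant under permutations of $Y$. Therefore $Y_i$ is a uniformly distributed subset of $Y$ of a fixed size, and
$$\frac{|Y_i|}{|Y|}=\frac{|U(\mathsf K_i)|}{|U(\mathsf K)|}\le\frac{L|\Omega_0|/k}{\alpha|\Omega_0|}=\frac{L}{L+\varepsilon}.$$
It follows that $\mathbb E[Z]\ge2\delta|Y|$. The probability that $Y_i$ misses two given distinct points is at most the square of the probability that it misses one. By independence, the same holds for $Y_1\cup\dots\cup Y_k$. Hence $\mathrm{Var}(Z)\le|Y|$, and Chebyshev's inequality gives
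$$\Pr[Z<\delta|Y|]\le\frac1{\delta^2|Y|}\le\frac{1}{\delta^2M}<q^{-2k}.$$

There are at most $q^k$ choices of $(\mathsf K_1,\dots,\mathsf K_k)$, and with probability at least $q^{-k}$ all the maps $\varphi_i$ have type $(v,\mathsf K)$. So there are maps $\varphi_1,\dots,\varphi_k$ of this type such that $Z\ge\delta|Y|$ for every choice of $(\mathsf K_1,\dots,\mathsf K_k)$.

Let $w$ be the new vertex belonging to $v$ and these maps. The roots that reach $w$ through its $i$-th arc are copies, in $D_{\varphi_i}$, of at most $L$ roots of $\mathsf K$. Thus $r(H(w))\le(1-\delta)|Y|\le(1-\delta)\theta|\Omega|$. □

A network with one vertex is 1-poor. Finitely many applications of Claim 1 yield an $\alpha$-poor network, which satisfies (c). □

## 4 Marginal-width version

We now show that marginal widths remove the obstruction for every polymatroid. Define the *cut bound*
$$\kappa(c):=\min\{c(\Delta^-(X))+r(\pi^\dagger(X))\mid\emptyset\ne X\subseteq V\}.$$

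**Definition 4.** *A schedule $\sigma$ is* nearly feasible *if, for every arc $a$ that it uses, $y_\sigma(a)$ minus the largest width of a transmission on $a$ is less than $c(a)$.*

In particular, a nearly feasible schedule uses no arc of capacity 0, and $y_\sigma(a)<c(a)+r_{\max}$ on every arc that it uses.

**Theorem 5.** *Let $D=(V,A)$ be a directed graph, $c:A\to\mathbb R_{\ge0}$, $(\mathsf S,r)$ a polymatroid and $\pi:\mathsf S\to2^V$.*

*(a) Every schedule $\sigma$ with $y_\sigma\le c$ has a vertex $v$ with $r(H_\sigma(v))\le\kappa(c)$.*

*(b) There is a nearly feasible schedule $\sigma$ with $r(H_\sigma(v))\ge\kappa(c)$ for all $v\in V$.*

### 4.1 Preliminaries

A transmission *enters* $X\subseteq V$ if its arc does. Such a transmission can waste capacity only when the vertices of $X$ have not yet shared what they hold. We measure this by
$$\Phi_X(\sigma):=\sum_{\tau\text{ enters }X}\ \sum_{x\in X}\bigl|H^\tau_\sigma(X)\setminus H^\tau_\sigma(x)\bigr|.$$
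The inner sum is called the *term* of $\tau$.

**Lemma 1.** *For every schedule $\sigma$ and every nonempty $X\subseteq V$,*
$$y_\sigma(\Delta^-(X))+r(\pi^\dagger(X))\ge r(H_\sigma(X)).\tag{3}$$
*If $\Phi_X(\sigma)=0$, then equality holds.*

*Proof.* During the execution of $\sigma$, the set of roots held somewhere in $X$ grows from $\pi^\dagger(X)$ to $H_\sigma(X)$. Only transmissions entering $X$ can change it. Such a transmission $\tau=(\mathsf s,ux)$ raises its rank by
$$r(\mathsf s\mid H^\tau_\sigma(X))\le r(\mathsf s\mid H^\tau_\sigma(x)),$$
and the right-hand side is the width of $\tau$. Summing over $\tau$ gives (3). If $\Phi_X(\sigma)=0$, then $H^\tau_\sigma(X)=H^\tau_\sigma(x)$ in each of these inequalities. □

An arc $a$ is *open* in $\sigma$ if $y_\sigma(a)<c(a)$. Let $ux$ be an open arc, and consider a moment of the execution, possibly its end, at which $u$ holds $\mathsf s$ and $x$ does not. To *advance $\mathsf s$ along $ux$* at this moment means to insert $(\mathsf s,ux)$ there and to delete the later transmission that brings $\mathsf s$ to $x$, if there is one. The other transmissions of $\sigma$ are *retained*. The advance is *inside* $W\subseteq V$ if $u,x\in W$.

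**Lemma 2.** *Let $\sigma'$ be obtained from a nearly feasible schedule $\sigma$ by an advance.*

*(a) $\sigma'$ is a nearly feasible schedule, and $H_{\sigma'}(v)\supseteq H_\sigma(v)$ for all $v\in V$.*

*(b) Suppose that the advance is inside $W$. Then $H_{\sigma'}(W)=H_\sigma(W)$. Moreover, every transmission $\tau$ of $\sigma'$ entering $W$ is a retained one, and it satisfies*
$$H^\tau_{\sigma'}(W)=H^\tau_\sigma(W),\qquad H^\tau_{\sigma'}(w)\supseteq H^\tau_\sigma(w)\quad(w\in W).$$
*In particular, no term of $\Phi_W$ increases and no new term appears.*

*Proof.* Let $\mathsf s$ be advanced along $ux$. Compare the two executions just before any retained transmission, or at the end. The sets held are the same, except that in $\sigma'$ the vertex $x$ may hold $\mathsf s$ in addition. This happens only at moments when $u$ holds $\mathsf s$ in both executions.

No retained transmission brings $\mathsf s$ to $x$, so all of them can still be executed. Hence $\sigma'$ is a schedule. The comparison also gives the inclusion in (a) and, since the inserted transmission does not enter $W$, all of (b).

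By the comparison and submodularity, no retained transmission becomes wider. The sum of a list of nonnegative numbers minus its maximum does not increase when entries are decreased or deleted. So the condition of Definition 4 is preserved on all arcs other than $ux$. On $ux$, the retained transmissions have total width at most $y_\sigma(ux)<c(ux)$, and there is exactly one new transmission. Hence the condition holds there too. □

### 4.2 Opening an arc

The following lemma is the main step. If no subset of $W$ has a cut value as small as the rank held in $W$, then room can be made on an entering arc by working inside $W$ only.

**Lemma 3.** *Let $\sigma$ be a nearly feasible schedule and let $W\subseteq V$ be nonempty. Suppose that*
$$c(\Delta^-(X))+r(\pi^\dagger(X))>r(H_\sigma(W))\quad\text{for all nonempty }X\subseteq W.\tag{4}$$
*Then some finite, possibly empty, sequence of advances inside $W$ leads to a schedule in which an arc entering $W$ is open.*

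*Proof.* We use induction on $|W|$. Let $\Sigma$ be the set of schedules obtainable from $\sigma$ by advances inside $W$. By Lemma 2, every $\sigma'\in\Sigma$ is nearly feasible and satisfies $H_{\sigma'}(W)=H_\sigma(W)$. Suppose, for a contradiction, that no member of $\Sigma$ has an open arc entering $W$. Choose $\sigma_1\in\Sigma$ with $\Phi_W(\sigma_1)$ minimum.

By this supposition and by (4) applied to $W$,
$$y_{\sigma_1}(\Delta^-(W))+r(\pi^\dagger(W))\ge c(\Delta^-(W))+r(\pi^\dagger(W))>r(H_{\sigma_1}(W)).$$
Lemma 1 therefore gives $\Phi_W(\sigma_1)>0$. Hence there are a transmission $\tau$ entering $W$ and a root $\mathsf s\in H^\tau_{\sigma_1}(W)$ for which
$$W':=\{w\in W\mid \mathsf s\notin H^\tau_{\sigma_1}(w)\}$$
is nonempty. Since $\mathsf s\in H^\tau_{\sigma_1}(W)$, we have $W'\ne W$. For $|W|=1$ this is already a contradiction.

Since $H_{\sigma_1}(W')\subseteq H_\sigma(W)$, condition (4) holds for $\sigma_1$ and $W'$. By induction, advances inside $W'$ turn $\sigma_1$ into a schedule $\sigma_2$ with an open arc $ux$ entering $W'$. These advances are also inside $W$, so $\sigma_2\in\Sigma$. Thus $ux$ does not enter $W$, that is, $u\in W\setminus W'$.

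By Lemma 2(b) and the minimality of $\Phi_W(\sigma_1)$, the positive term of $\tau$ has neither disappeared nor decreased. So $\tau$ belongs to $\sigma_2$, and $H^\tau_{\sigma_2}(w)=H^\tau_{\sigma_1}(w)$ for all $w\in W$. In particular, just before $\tau$ in $\sigma_2$, the vertex $u$ holds $\mathsf s$ and $x$ does not.

Advance $\mathsf s$ along $ux$ at that moment, and let $\sigma_3\in\Sigma$ be the result. Either $\tau$ is deleted, or $x$ now holds $\mathsf s$ before $\tau$. So the term of $\tau$ disappears or decreases. By Lemma 2(b), $\Phi_W(\sigma_3)<\Phi_W(\sigma_1)$, a contradiction. □

### 4.3 Proof of the main theorem

*Proof of Theorem 5.* (a) Let $X$ attain $\kappa(c)$ and let $v\in X$. By Lemma 1 and $y_\sigma\le c$, we have $r(H_\sigma(v))\le r(H_\sigma(X))\le\kappa(c)$.

(b) The empty schedule is nearly feasible. Choose a nearly feasible schedule $\sigma$ that maximizes $\sum_{v\in V}|H_\sigma(v)|$. Suppose that $r(H_\sigma(v))<\kappa(c)$ for some vertex $v$, and let
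$$W:=\{w\in V\mid H_\sigma(w)\subseteq H_\sigma(v)\}.$$
Then $v\in W$ and $H_\sigma(W)=H_\sigma(v)$, so (4) holds.

By Lemmas 3 and 2, there is a nearly feasible schedule $\sigma'$ with an open arc $ux$ entering $W$, such that $H_{\sigma'}(W)=H_\sigma(v)$ and no vertex holds less than in $\sigma$. Since $u\notin W$, at the end of $\sigma'$ the vertex $u$ holds a root $\mathsf s\notin H_\sigma(v)$. Since $x\in W$, the vertex $x$ does not hold $\mathsf s$. Advancing $\mathsf s$ along $ux$ at the end of $\sigma'$ gives a nearly feasible schedule with a larger sum, a contradiction. □

The proof is constructive. Indeed, $\Phi_W\le|V|^2|\mathsf S|^2$, and each recursive call in Lemma 3 either opens an arc entering $W$ or leads to a decrease of $\Phi_W$. Hence the schedule can be found with $(|V||\mathsf S|)^{O(|V|)}$ advances.

### 4.4 Consequences

Theorem 1 follows by taking $r(\mathsf S')=|\mathsf S'|$ and $c\equiv1$, since a nearly feasible schedule then uses each arc at most once.

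To obtain the paths in Theorem 3, reverse all arcs and place a root of rank $d_i$ at $t_i$, with $r$ additive. Add an arc of capacity $\sum_id_i$ from $z$ to every other vertex. The given flow shows that the cut bound is $\sum_id_i$, so Theorem 5 brings every root to $z$. The path from $t_i$ to $z$ in the $i$-th branching contains no added arc, and its reverse is the required path.

Applying Theorem 5(b) to reduced capacities gives a bound without any violation.

**Corollary 1.** *Let $c'(a):=\max\{c(a)-r_{\max},0\}$. The optimum of Problem 3 lies between $\kappa(c')$ and $\kappa(c)$.*

Under the conditions of Theorem 2, every vertex receives exactly a base.

**Corollary 2.** *Suppose that Problem 1 is solvable. Then there is a schedule $\sigma$ for the polymatroid $(\mathsf S,\hat r)$ with $y_\sigma\le c+d_{\max}-1$ and $\hat r(H_\sigma(v))=r(\mathsf S)$ for all $v\in V$. Moreover, $\boldsymbol\lambda^v\in\mathrm B(r)$ for all $v\in V$, where $\boldsymbol\lambda^v(\mathsf s)$ is $d(\mathsf s)$ if $\mathsf s\in\pi^\dagger(v)$, the width with which $v$ receives $\mathsf s$ if it does, and 0 otherwise.*

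*Proof.* By (2) and $\hat r\le r$, both $\hat r(\mathsf S)$ and the cut bound for $\hat r$ equal $r(\mathsf S)$. Apply Theorem 5(b) to $\hat r$. All widths are integers not exceeding $d_{\max}$, which gives the bound on the loads.

By (1), $\hat r$ agrees with $d$ on the subsets of $\pi^\dagger(v)$. So $\boldsymbol\lambda^v$ is the greedy vector of $\hat r$ for an ordering that lists first $\pi^\dagger(v)$, then the received roots in order of arrival, and then the rest. Hence $\boldsymbol\lambda^v\in\mathrm B(\hat r)\subseteq\mathrm B(r)$. □

Theorem 5 also has a reachability form, in the spirit of Kamiyama, Katoh and Takizawa [7] and Király [8]. Let $Q(X)$ be the set of vertices from which $X$ is reachable, including $X$ itself.

**Corollary 3.** *In the setting of Theorem 5, suppose that*
$$c(\Delta^-(X))+r(\pi^\dagger(X))\ge r(\pi^\dagger(Q(X)))\quad\text{for all nonempty }X\subseteq V.\tag{5}$$
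*Then there is a nearly feasible schedule $\sigma$ with $r(H_\sigma(v))=r(\pi^\dagger(Q(v)))$ for all $v\in V$.*

*Proof.* Following the approach of Hörsch and Szigeti [6], we treat the strong components in topological order. Let $C$ be the next component and let $\sigma$ be the schedule built so far.

We form an auxiliary graph from $D[C]$, keeping the roots initially held in $C$. For each $a=uv\in\Delta^-(C)$, add a vertex $z_a$ that initially holds $H_\sigma(u)$, an arc $z_av$ of capacity $c(a)$, and an arc $vz_a$ of capacity $r(\mathsf S)$. We claim that its cut bound is at least $r(\pi^\dagger(Q(C)))$.

Let $X'$ be a nonempty vertex set of the auxiliary graph. We may assume that no arc $vz_a$ enters $X'$, and then $X'\cap C\neq\emptyset$. Let $X$ be the union of $X'\cap C$ and the sets $Q(u)$ for $a=uv$ with $z_a\in X'$. Every arc entering $X$ corresponds to an auxiliary arc entering $X'$. For each such $u$, the set $H_\sigma(u)$ is a subset of $\pi^\dagger(Q(u))$ of the same rank. By submodularity, the roots initially held in $X'$ therefore have rank $r(\pi^\dagger(X))$. Since $Q(X)=Q(C)$, the claim follows from (5).

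Apply Theorem 5(b) to the auxiliary graph. The vertex $z_a$ receives roots only from $v$ and sends roots only to $v$, so it sends only roots of $H_\sigma(u)$. Delete the transmissions into the vertices $z_a$, replace each $z_av$ by $a$, and append the result to $\sigma$. This changes no remaining width and uses only arcs with head in $C$, which were unused before. Every $v\in C$ now has rank at least $r(\pi^\dagger(Q(v)))$, and no schedule can give it more. □

## 5 Full-width version: weighted sums of matroids

We return to Problem 2 and determine when it admits a bounded additive error.

**Definition 5.** *The pair $(\mathcal P,d)$ is a* weighted sum of matroids *if there are a partition $\{\mathsf S_1,\dots,\mathsf S_p\}$ of $\mathsf S$ and matroids $(\mathsf S_j,r_j)$ such that $d$ has a constant value $d_j$ on $\mathsf S_j$ and*
$$\hat r(\mathsf S')=\sum_{j=1}^p d_j\,r_j(\mathsf S'\cap\mathsf S_j)\quad\text{for all }\mathsf S'\subseteq\mathsf S.\tag{6}$$

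**Theorem 6.** *If $(\mathcal P,d)$ is a weighted sum of matroids and Problem 1 is solvable, then Problem 2 is solvable for the capacities $c+d_{\max}-1$.*

*Proof.* Let $\sigma$ be the schedule of Corollary 2. Its transmissions of roots in $\mathsf S_j$ form a schedule $\sigma_j$ for the matroid $(\mathsf S_j,r_j)$. Let $c_j$ be the load vector of $\sigma_j$ with respect to $r_j$. It is integral, and by (6),
$$\sum_jd_jc_j=y_\sigma\le c+d_{\max}-1.\tag{7}$$

Since $\hat r(H_\sigma(v))=\hat r(\mathsf S)$, each $\sigma_j$ gives every vertex the full rank $r_j(\mathsf S_j)$. Lemma 1 applied to $\sigma_j$ yields
$$c_j(\Delta^-(X))+r_j(\pi^\dagger(X)\cap\mathsf S_j)\ge r_j(\mathsf S_j)\quad\text{for all nonempty }X\subseteq V.$$
By (1) and (6), each set $\pi^\dagger(v)\cap\mathsf S_j$ is independent in $(\mathsf S_j,r_j)$.

Hence Theorem 2 applies to this matroid with unit demands and capacities $c_j$. It provides one $\pi(\mathsf s)$-branching $B^{\mathsf s}$ for each $\mathsf s\in\mathsf S_j$. Each arc $a$ lies in at most $c_j(a)$ of them, and the roots of $\mathsf S_j$ reaching any given vertex form a base of the matroid.

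Take these branchings for all $j$. By (7), they satisfy (f1) for the capacities $c+d_{\max}-1$. By (6), $\boldsymbol t^v\in\mathrm B(\hat r)\subseteq\mathrm B(r)$ for all $v$, so (f2) holds. □

The error cannot be reduced. Take $m$ parallel arcs of capacity 1 from $u$ to $v$, and one root at $u$ with rank and demand $m$. Then some arc must carry $m=1+(d_{\max}-1)$. The same example shows that the error $r_{\max}$ in Theorem 5 cannot be replaced by $\beta r_{\max}$ for any constant $\beta<1$.

Let $(\mathcal P^N,d^N)$ denote the direct sum of $N$ copies of $(\mathcal P,d)$. Its largest demand is still $d_{\max}$. By (1) and (2), the assumptions of the next theorem hold whenever Problem 1 is solvable for some instance with $(\mathcal P,d)$.

**Theorem 7.** *Let $\mathcal P=(\mathsf S,r)$ be an integral polymatroid, and let $d:\mathsf S\to\mathbb Z_{>0}$ satisfy $\hat r(\mathsf S)=r(\mathsf S)$ and $d(\mathsf s)\le r(\mathsf s)$ for all $\mathsf s\in\mathsf S$. The following are equivalent.*

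*(a) $(\mathcal P,d)$ is a weighted sum of matroids.*

*(b) There is an integer $\gamma\ge0$ such that, for every $N$ and every instance $(D,c,\mathcal P^N,d^N,\pi)$ for which Problem 1 is solvable, Problem 2 is solvable for the capacities $c+\gamma$.*

*(c) Every vertex $x$ of $\mathrm B(\hat r)$ satisfies $x(\mathsf s)\in\{0,d(\mathsf s)\}$ for all $\mathsf s\in\mathsf S$.*

*If these conditions hold, one can take $\gamma=d_{\max}-1$.*

*Proof.* (a)⇒(b). The pair $(\mathcal P^N,d^N)$ is again a weighted sum of matroids, so Theorem 6 gives (b) with $\gamma=d_{\max}-1$.

(b)⇒(c). Let $x$ be a vertex of $\mathrm B(\hat r)$. It is integral, being a greedy vector. Let $D$ have a vertex $z$ and a vertex $v_{\mathsf s}$ for each $\mathsf s\in\mathsf S$, with arcs $v_{\mathsf s}z$ of capacity $Nx(\mathsf s)$ and $zv_{\mathsf s}$ of capacity $Nr(\mathsf S)$. Place all $N$ copies of $\mathsf s$ at $v_{\mathsf s}$.

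Condition (1) holds since $d(\mathsf s)\le r(\mathsf s)$. Condition (2) is clear if $z\notin X$. For $X=z\cup\{v_{\mathsf s}\mid\mathsf s\in\mathsf S'\}$, its left-hand side is
$$Nx(\mathsf S\setminus\mathsf S')+N\hat r(\mathsf S')\ge Nx(\mathsf S)=Nr(\mathsf S).$$
So Problem 1 is solvable, and (b) gives a solution of Problem 2 for $c+\gamma$.

Let $T$ be the finite set of vectors in $\mathrm B(\hat r)$ whose $\mathsf s$-coordinate is 0 or $d(\mathsf s)$ for every $\mathsf s$. The restrictions of $\boldsymbol t^z$ to the $N$ copies of $\mathsf S$ belong to $T$. Let $\bar x_N$ be their average. A copy of $\mathsf s$ can reach $z$ only through $v_{\mathsf s}z$, so $\bar x_N(\mathsf s)\le x(\mathsf s)+\gamma/N$. Since also $\bar x_N(\mathsf S)=x(\mathsf S)$, we have $\bar x_N\to x$ as $N\to\infty$. Thus $x$ lies in the convex hull of $T$. As $x$ is a vertex of $\mathrm B(\hat r)$, it belongs to $T$.

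(c)⇒(a). Let $d_1,\dots,d_p$ be the distinct demands and let $\mathsf S_j:=d^{-1}(d_j)$. Consider two orderings of $\mathsf S$ that differ by exchanging consecutive roots $\mathsf s$ and $\mathsf s'$. Their greedy vectors for $\hat r$ have the same sum and agree outside $\{\mathsf s,\mathsf s'\}$. If the vectors differ, then (c) forces $d(\mathsf s)=d(\mathsf s')$.

Hence $x(\mathsf S_j)$ is the same for all greedy vectors $x$. An ordering that begins with $\mathsf S_j$ shows that this value is $\hat r(\mathsf S_j)$. Therefore $\sum_j\hat r(\mathsf S_j)=\hat r(\mathsf S)$. For $\mathsf S'\subseteq\mathsf S$, submodularity now gives
$$\hat r(\mathsf S)-\hat r(\mathsf S')\le\sum_j\bigl(\hat r(\mathsf S_j)-\hat r(\mathsf S'\cap\mathsf S_j)\bigr)=\hat r(\mathsf S)-\sum_j\hat r(\mathsf S'\cap\mathsf S_j)\le\hat r(\mathsf S)-\hat r(\mathsf S').$$
So $\hat r(\mathsf S')=\sum_j\hat r(\mathsf S'\cap\mathsf S_j)$.

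Finally, each value $\hat r(\mathsf s\mid\mathsf K)$ with $\mathsf s\notin\mathsf K$ is a coordinate of a greedy vector, and hence it is 0 or $d(\mathsf s)$. Thus the restriction of $\hat r/d_j$ to $\mathsf S_j$ is a matroid rank function, and (6) holds. □

## 6 Concluding remarks

With marginal widths, one branching per root attains the cut bound for every polymatroid, at the price of one transmission per arc. With full widths, an additive guarantee that survives direct sums of copies holds exactly for weighted sums of matroids. For coverage polymatroids even a multiplicative guarantee fails.

Theorem 5 cannot be made cost-preserving with the same error. By the reduction in Section 4.4, with cost 0 on the added arcs, this would imply Goemans' conjecture on unsplittable flows, which has been disproved (see [9]).

We leave two questions open. The first is whether the schedule of Theorem 5 can be found in polynomial time, even with error $O(r_{\max})$. The second is whether the widths can be chosen so that they never increase along a branching, in which case no vertex would send more of a root than it received.
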